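\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{Small Unsatisfiable Linear $k$-CNFs Are Hard for Sum-of-Squares,
Polynomial Calculus and Cutting Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a {\em linear} CNF formula, no two variables occur together in more
than one clause. Unsatisfiable linear $k$-CNFs with $2^{O(k)}$ clauses
are known only through probabilistic arguments. We prove that
{\em every} such formula requires refutations of size
$2^{2^{\Omega(k)}}$ in sum-of-squares, in polynomial calculus over any
field, and in cutting planes. For formulas with $4^{k+o(k)}$ clauses,
which include the smallest ones, the bound for the first two systems is
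$2^{2^{k-o(k)}}$, and this is optimal.

Two further results need no bound on the number of clauses. First, the
cutting planes bound holds for all unsatisfiable $k$-partite linear
$k$-CNFs. Second, we determine within a factor of two the sum-of-squares
degree needed to certify that every assignment violates a
$(1-\delta)2^{-k}$ fraction of a linear $k$-CNF, for $k\geq3$ and
$\delta$ small in terms of $k$. Degree $2^{k-2}$ suffices for no
formula, while degree $2^{k-1}$ suffices for an explicit one.
\end{abstract}

\section{Introduction}

We view a clause as a set of literals on distinct variables, and a CNF
as a set of clauses. In a $k$-CNF, all clauses have exactly $k$
literals. We write $V(C)$ and $V(F)$ for the variables of a clause $C$
and of a formula $F$. The formula is {\em linear} if
$|V(C)\cap V(D)|\leq1$ whenever $C\ne D$. A $k$-CNF is
{\em $k$-partite} if its variables fall into $k$ classes such that every
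clause has one variable from each. For a partial assignment $\rho$, the
formula $F^{[\rho]}$ is obtained by deleting satisfied clauses and false
literals.

Without linearity, there is a small $k$-CNF whose unsatisfiability is
obvious: take all $2^k$ clauses on $k$ variables. We ask whether a small
{\em linear} $k$-CNF can be unsatisfiable for a simple reason, such as a
counting, algebraic or Cauchy--Schwarz argument. Cutting planes,
polynomial calculus and sum-of-squares are the standard formal models of
such arguments.

\subsection*{Previous Results}

Scheder~\cite{S07} and Porschen, Speckenmeyer and Zhao~\cite{PSZ}
constructed unsatisfiable linear $k$-CNFs for all $k$, of tower size.
Scheder also showed that random signs give formulas with $O(k^44^k)$
clauses, and that for every $\delta>0$ there are linear $k$-CNFs in
which each assignment violates at least a $(1-\delta)2^{-k}$ fraction of
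the clauses. He asked for a construction of reasonable size.

In~\cite{S10} he placed the minimum number of clauses between
$\Omega(4^k/k^2)$ and $4k^24^k$, and suggested that an explicit
construction of singly exponential size would have to be algebraic. As
one explanation of the difficulty, he proved that treelike resolution
needs size $2^{2^{k/2-1}}$ on every unsatisfiable linear $k$-CNF. He
conjectured a doubly exponential bound for general resolution.

Each of our three systems simulates general resolution. Lower bounds for
polynomial calculus~\cite{AR,MN} and
sum-of-squares~\cite{Gri,Sch,BCK,KMOW} are known for random and for
expanding formulas. For cutting planes they are known for random
formulas of logarithmic width~\cite{HP,FPPR,Sok}. Linearity does not
imply expansion: in a linear formula, $k+1$ clauses can cover each of
their variables twice. Algebraically defined set systems are typically
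full of such small dense configurations.

\subsection*{Our Contribution}

Let $k$ be large, and let $F$ be any unsatisfiable linear $k$-CNF with
at most $b^k$ clauses. For $4\leq b\leq k$, we show that a
sum-of-squares or polynomial calculus refutation of $F$ of size $S$
satisfies
$$
\log S\ \geq\ \bigl(1-b^{-1/2}\bigr)^{-(1-o(1))k}
$$
(Theorem~\ref{thm-algebraic}). For $b=4+o(1)$ the right side is
$2^{k-o(k)}$, which cannot be improved. For $4\leq b\leq k^{1/3}$, a
cutting planes refutation satisfies $\log S\geq2^{k/(200b^2)}$. If $F$
is $k$-partite, it satisfies $\log S\geq2^{k/21}$ however many clauses
$F$ has (Theorem~\ref{thm-cp}). Thus no construction of singly
exponential size can have a short correctness proof in any of the three
systems.

We then turn to partial satisfaction, for formulas of arbitrary size.
The Cauchy--Schwarz argument of Babai, Nisan and Szegedy~\cite{BNS}
makes Scheder's $(1-\delta)2^{-k}$ theorem explicit, with a
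sum-of-squares certificate of degree $2^{k-1}$
(Theorem~\ref{thm-explicit}). In particular, it gives explicit
unsatisfiable linear $k$-CNFs of doubly exponential size. We prove that
the exponential degree is unavoidable: if $\delta$ is small in terms of
$k$, no linear $k$-CNF has a certificate of half that degree
(Theorem~\ref{thm-degree}).

\section{Preliminaries}

Logarithms written $\log$ are binary, and $\sd$ is the symmetric
difference. We use linearity through one fact: two variables determine
at most one clause.

Let $H$ be a set of clauses. By $\partial H$ we denote the set of
variables that occur in an odd number of them. A variable is
{\em private} in $H$ if it occurs exactly once. The {\em excess} of $H$
is $\mathrm{ex}(H):=\sum_{C\in H}|C|-|V(H)|$. A variable with $d\geq2$
occurrences contributes $d-1\geq d/2$ to the excess, so
\begin{equation}\label{eq-private}
H\text{ has at least }\sum_{C\in H}|C|-2\,\mathrm{ex}(H)
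\text{ private variables.}
\end{equation}

\subsubsection*{Proof systems.}
Polynomials have separate indeterminates $x$ and $\bar x$, so a monomial
is a product of literals. We write $p\equiv q$ if $p$ and $q$ agree on
all truth assignments. The monomial $v_C:=\prod_{u\in C}\bar u$
indicates that $C$ is violated.

A {\em sum-of-squares} refutation of $F$ is an identity
$-1\equiv\sum_iq_i^2+\sum_{C\in F}h_Cv_C$ with arbitrary real
coefficients. Its size is the total number of monomials in the $q_i$ and
$h_C$.

A {\em polynomial calculus} refutation over a field derives $1$ from the
polynomials $v_C$, $x^2-x$ and $x+\bar x-1$, by linear combinations and
multiplication by literals. Its size is its total number of monomials.
This version is also known as PCR.

A {\em cutting planes} refutation is a sequence of linear inequalities
ending in $0\geq1$. Each is the inequality $\sum_{u\in C}u\geq1$ of a
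clause, where $\bar x=1-x$, or is implied over $\{0,1\}$ by at most two
earlier ones. Its size is the number of inequalities. This is the
semantic version, which includes the usual syntactic one.

\subsubsection*{Parities.}
Put $y_x:=1-2x$ and $y^U:=\prod_{x\in U}y_x$. Let $\sigma_{C,x}=\pm1$ be
the value of $y_x$ that falsifies the literal of $x$ in $C$. We have
\begin{equation}\label{eq-fourier}
v_C\equiv\prod_{x\in V(C)}\frac{1+\sigma_{C,x}y_x}{2}\ ,
\end{equation}
and we define $s_C:=-\prod_{x\in V(C)}\sigma_{C,x}$ and
$s_H:=\prod_{C\in H}s_C$. The equation $y^{V(C)}=s_C$ implies $C$.

We will use two known results.

\begin{lemma}[Local Lemma, in the form of~\cite{HSS}]\label{lem-lll}
Let finitely many bad events be determined by independent random
variables. For an event $E$, let $n(E)$ be the number of bad events that
share a variable with it. Suppose $0<z<1$ and
$\Pr(A)\leq z(1-z)^{n(A)}$ for every bad event $A$. Then with positive
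probability no bad event occurs. Conditioned on this, any event $E$ has
probability at most $\Pr(E)(1-z)^{-n(E)}$.
\end{lemma}

\begin{lemma}[Alekhnovich and Razborov~\cite{AR}; Theorem 3.8
of~\cite{MN}]\label{lem-ar}
Let $c>0$. If every set $H$ of at most $R$ clauses of a CNF has at least
$c|H|$ private variables, then every polynomial calculus refutation of
it, over any field, has degree greater than $cR/2$. This holds even if
all polynomials are made multilinear.
\end{lemma}

\section{Sum-of-Squares and Polynomial Calculus}

\begin{theorem}\label{thm-algebraic}
Let $4\leq b\leq k$, and let $F$ be an unsatisfiable linear $k$-CNF with
at most $b^k$ clauses. If $F$ has a refutation of size $S$ in
sum-of-squares, or in polynomial calculus over any field, then
$$
\log S\ \geq\ \bigl(1-b^{-1/2}\bigr)^{-(1-o(1))k}\ ,
$$
where $o(1)$ tends to $0$ as $k\to\infty$, uniformly in $b$ and $F$.
\end{theorem}

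The formulas of~\cite{S10} have at most $4k^24^k$ clauses and
$n\leq2k^22^k$ variables. Both systems refute them in size $2^{O(n)}$,
so for $b=4+o(1)$ the theorem is tight up to the $o(1)$ term.

Although $F$ need not expand, we show that a suitable restriction of it
does. The same restriction removes the long monomials of a short
refutation, as in~\cite{BP}. Throughout this section $k$ is large, and
$$
\gamma:=b^{-1/2}e^{-k^{-1/4}},\qquad
\lambda:=-\ln(1-\gamma)-k^{-2},\qquad
R:=\bigl\lfloor e^{(1-k^{-1/10})\lambda k}\bigr\rfloor\ .
$$
Since $k^{-1/2}\leq b^{-1/2}\leq1/2$, we have
$\lambda=-(1-o(1))\ln(1-b^{-1/2})$ and $\lambda\geq1/(2\sqrt k)$. In
particular $R\geq2k$.

\begin{lemma}\label{lem-restrict}
Let $F$ be a linear $k$-CNF with at most $b^k$ clauses. Let
$\mathcal M$ be a set of at most $e^{\lambda R}/2$ monomials, each
involving at least $R$ variables. Then there are a partial assignment
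$\rho$ and a CNF $G$ such that
\begin{enumerate}
\item $\rho$ sets every monomial of $\mathcal M$ to $0$;
\item every clause of $F^{[\rho]}$ contains a clause of $G$;
\item every $H\subseteq G$ with $|H|\leq R$ has at least $8|H|$ private
variables.
\end{enumerate}
\end{lemma}

\textbf{Proof.} Put $m:=|F|$ and $u:=\lceil k^{2/3}\rceil$.
Following~\cite{EL,S10}, delete from each clause a literal whose
variable occurs most often in $F$, and call the result $F'$. Suppose $x$
occurs $d$ times in $F'$. By linearity, the $d$ variables deleted from
these clauses are distinct, and each occurs at least $d$ times in $F$.
Hence $d^2\leq km$, and $d\leq\Delta:=\sqrt k\,b^{k/2}$.

\smallskip
{\em The distribution.} Independently, set each variable to $0$ with
probability $\gamma$, set it to $1$ with probability $\gamma$, and
otherwise leave it unassigned. A clause of $F'$ is {\em alive} if it has
no true literal. It is {\em starved} if it is alive and has fewer than
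$4u$ unassigned variables. As $1/\gamma\leq k$, a clause is starved with
probability at most
$$
\binom{k-1}{4u}\gamma^{k-1-4u}\ \leq\
p:=k^{8u+1}b^{-k/2}e^{-k^{3/4}}\ .
$$
We have $p\Delta\leq1/(4k^2)$, so Lemma~\ref{lem-lll} applies with
$z=2p$. Choose $\rho$ conditioned on no clause being starved. For any
set of literals on $n$ distinct variables,
\begin{equation}\label{eq-nottrue}
\Pr(\text{none of them is true})\ \leq\
(1-\gamma)^n(1-2p)^{-\Delta n}\ \leq\ e^{-\lambda n}\ .
\end{equation}
Apply this to the negations of the literals of each monomial. It follows
that property~1 fails with probability at most $1/2$.

\smallskip
{\em Crowded sets.} Call $H\subseteq F'$ {\em crowded} if
$\mathrm{ex}(H)>u|H|$. Let $H$ be a minimal crowded set, and put
$r:=|H|$. Removing any clause $C$ lowers the excess by more than $u$, so
$C$ shares more than $u$ variables with the rest of $H$. By linearity,
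there are more than $u$ clauses of $H$ that meet $C$ in distinct
variables. Thus $r>u$, and by minimality
$$
|V(H)|\ \geq\ (k-1-u)(r-1)\ \geq\ (k-1-u-k/u)\,r\ .
$$

We count these sets. In an ordering of $H$, call a clause a {\em root}
if at most one of its variables occurs in earlier clauses. In a random
ordering, each clause is a root with probability at most $2/u$. So at
least half of the $r!$ orderings have at most $4r/u$ roots. Such an
ordering is specified by the positions of its roots, the roots
themselves, and two earlier variables for each other clause. The number
of minimal crowded sets of size $r$ is therefore at most
$$
\frac{2}{r!}\,2^r\,m^{4r/u}(kr)^{2r}\ \leq\
\bigl(4ek^2r\,m^{4/u}\bigr)^r\ .
$$
By~(\ref{eq-nottrue}), for $r\leq R$ the expected number of those whose
clauses are all alive is at most
$$
\Bigl(4ek^2R\,m^{4/u}e^{-\lambda(k-1-u-k/u)}\Bigr)^r\ \leq\ 10^{-r}\ .
$$
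Indeed, the natural logarithm of the base is at most
$O(k^{1/3}\ln k)-\lambda(k^{9/10}-O(k^{2/3}))$, and
$\lambda k^{9/10}\geq k^{2/5}/2$. Since $\sum_{r\geq1}10^{-r}<1/2$, some
$\rho$ has property~1 and leaves no crowded set of at most $R$ alive
clauses.

\smallskip
Form $G$ by keeping $4u$ unassigned literals of each alive clause.
Property~2 is immediate. Deleting literals does not increase the excess.
So by~(\ref{eq-private}), a set $H\subseteq G$ of size at most $R$ has
at least $2u|H|\geq8|H|$ private variables. $\hfill\Box$\\

\textbf{Proof of Theorem~\ref{thm-algebraic}.} It suffices to show
$S>e^{\lambda R}/2$. Suppose not, and apply Lemma~\ref{lem-restrict} to
the monomials of the refutation that involve at least $R$ variables. We
obtain a refutation of $F^{[\rho]}$ in which every monomial involves
fewer than $R$ variables.

In polynomial calculus, the clauses of $F^{[\rho]}$ can be derived from
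$G$ in degree at most $k$. So $G$ has a multilinear refutation of degree
at most $R$, contradicting Lemma~\ref{lem-ar}.

For sum-of-squares we use the functional of Grigoriev~\cite{Gri} and
Schoenebeck~\cite{Sch}. For $|U|\leq2R$, put $\pE[y^U]:=s_H$ if
$U=\partial H$ for some $H\subseteq G$ with $|H|\leq R/4$, and
$\pE[y^U]:=0$ otherwise. Extend $\pE$ linearly. By property~3, the set
$H$ is unique, so $\pE[1]=1$. Also by property~3,
\begin{equation}\label{eq-gap}
|H|\leq R\ \text{ and }\ |\partial H|\leq2R
\quad\Longrightarrow\quad|H|\leq R/4\ .
\end{equation}

By~(\ref{eq-gap}), the condition $\pE[y^{T\sd T'}]\ne0$ is an
equivalence relation on sets of size at most $R$. If $T,T',T_0$ are
equivalent, then
$\pE[y^{T\sd T'}]=\pE[y^{T\sd T_0}]\,\pE[y^{T'\sd T_0}]$. Hence, for $q$
of degree at most $R$, the number $\pE[q^2]$ is a sum of squares, one
for each class.

Next, (\ref{eq-gap}) gives $\pE[y^Uy^{V(D)}]=s_D\pE[y^U]$ for $D\in G$
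and $|U|\leq R+k$. If a clause $C$ contains $D$, then
$v_C\equiv v_C(1-s_Dy^{V(D)})/2$. So $\pE[h_Cv_C]=0$ for all
$C\in F^{[\rho]}$. Applying $\pE$ to the restricted refutation yields
$-1\geq0$. $\hfill\Box$

\section{Cutting Planes}

\begin{theorem}\label{thm-cp}
Let $k$ be sufficiently large, and let $F$ be an unsatisfiable linear
$k$-CNF with a cutting planes refutation of size $S$.
\begin{enumerate}
\item If $|F|\leq b^k$ and $4\leq b\leq k^{1/3}$, then
$\log S\geq2^{k/(200b^2)}$.
\item If $F$ is $k$-partite, then $\log S\geq2^{k/21}$.
\end{enumerate}
\end{theorem}

We use the bottleneck counting of Haken and Cook~\cite{HC}, applied
directly to the refutation as in~\cite{Sok}. The proofs
in~\cite{HP,FPPR,Sok} divide the variables between two parties. That is
not enough for part~1, since the clauses lying entirely on one side may
already be unsatisfiable. We therefore use many parties. Linearity
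enters through the following lemma.

\begin{lemma}\label{lem-tree}
Let $G$ be a linear $\ell$-CNF with $\ell\geq3$, and let a decision tree
read at most $M$ variables of a uniformly random assignment. For every
integer $j\geq1$, the probability that it reads all variables of at
least $(j\ell)^2$ violated clauses is at most $(8M^22^{-\ell})^j$.
\end{lemma}

\textbf{Proof.} We may assume that no variable is read twice. Fewer than
$(j\ell)^2$ clauses have two variables in a given set of size at most
$j\ell$. So if the event occurs, we can greedily choose $j$ of the
violated clauses such that each has at most one variable in the
preceding ones. They cover at least $j(\ell-1)$ variables. For each,
record the times at which its first two variables are read. There are at
most $M^{2j}$ possible records.

Fix a record. Once a recorded pair of times has passed, the
corresponding clause is known, and its being violated prescribes the
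values of its other variables. So for the event to occur with this
record, at least $j(\ell-1)-2j$ values must be prescribed before they
are read, and all prescriptions must be met. This has probability at
most $2^{-j(\ell-3)}$. $\hfill\Box$

\begin{lemma}\label{lem-parties}
Let $\ell$ be sufficiently large and $P\leq2^{\ell/20}$. Suppose the
variables of a linear CNF are partitioned into $V_1,\dots,V_P$ such that
every clause has at least $\ell$ variables in each of two different
classes. Then every cutting planes refutation has size greater than
$2^{j-1}$, where $j:=\lfloor2^{\ell/10}\rfloor$.
\end{lemma}

\textbf{Proof.} In each clause, choose two subclauses of size $\ell$
that lie inside two different classes. We call them {\em pieces}, and
{\em partners} of each other. The pieces inside $V_i$ form a linear
$\ell$-CNF $G_i$. Put $s:=(j\ell)^2$.

We process the inequalities in order and maintain sets
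$A_i\subseteq\{0,1\}^{V_i}$, which initially contain all assignments.
For each processed inequality, every $\alpha\in A_i$ receives a
{\em list} of at most $s$ pieces of $G_i$ that it violates, such that
\begin{itemize}
\item[$(*)$] if $(\alpha_1,\dots,\alpha_P)\in A_1\times\dots\times A_P$
violates the inequality, then the lists of $\alpha_1,\dots,\alpha_P$
together contain two partners.
\end{itemize}
Shrinking the sets $A_i$ preserves $(*)$.

For the inequality of a clause, list those of its two pieces that are
violated. For a derived inequality $a\cdot x\geq\theta$, take the unions
of the lists of its premises. Then $(*)$ holds, but the lists may have
length $2s$. We shorten them, one class $i$ at a time.

Call $\beta\in\prod_{i'\ne i}A_{i'}$ {\em open} if its current lists do
not contain two partners. Let $\Gamma(\beta)$ be the set of pieces of
$G_i$ whose partner is on one of these lists, so
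$|\Gamma(\beta)|\leq2sP$. On input $\alpha\in\{0,1\}^{V_i}$, start with
$Z=\emptyset$ and repeat the following steps, breaking ties in a fixed
way.
\begin{enumerate}
\item Among the open $\beta$ with $\Gamma(\beta)\cap Z=\emptyset$, take
one whose contribution to $a\cdot x$ is smallest. If there is none,
stop.
\item Read the variables of $\Gamma(\beta)$. If $\alpha$ violates no
piece of $\Gamma(\beta)$, stop. Otherwise add one violated piece to $Z$.
\item If $|Z|>s$, abort.
\end{enumerate}
Delete from $A_i$ all $\alpha$ on which the procedure aborts. For the
others, let $Z$ be the new list.

To check $(*)$, let $\alpha$ remain in $A_i$ and let $(\alpha,\beta')$
violate the inequality. Suppose $\beta'$ is open and
$\Gamma(\beta')\cap Z=\emptyset$. Then the procedure stopped in step~2,
at some $\beta$ that contributes no more than $\beta'$. So
$(\alpha,\beta)$ violates the inequality too. By $(*)$ for the old
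lists, $\alpha$ violates a piece of $\Gamma(\beta)$, a contradiction.

The procedure is a decision tree that reads at most
$M:=4s^2P\ell=4P\ell^5j^4$ variables. We have
$8M^22^{-\ell}\leq128\ell^{10}2^{-\ell/10}\leq1/2$. By
Lemma~\ref{lem-tree}, each inequality therefore deletes at most a
$2^{-j}$ fraction of $\{0,1\}^{V_i}$.

If there are at most $2^{j-1}$ inequalities, each $A_i$ retains at least
half of all assignments. Consider the lists for $0\geq1$. Choose
$\alpha_i\in A_i$ for $i=1,\dots,P$ in turn, such that $\alpha_i$
violates no partner of a piece on the earlier lists. This is possible
because $sP2^{-\ell}<1/2$. The resulting tuple contradicts $(*)$.
$\hfill\Box$\\

\textbf{Proof of Theorem~\ref{thm-cp}.} For part~2, apply
Lemma~\ref{lem-parties} with $P=2$ and $\ell=\lfloor k/2\rfloor$.

For part~1, distribute the variables uniformly at random over
$P:=\lceil8b^2\rceil\leq9b^2$ classes. The probability that some clause
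has at least $k/2$ variables in one class is at most
$b^kP2^kP^{-k/2}\leq P2^{-k/2}<1$. Fix a partition where this does not
happen. In every clause, each of the two most frequent classes then has
at least $\ell:=\lceil k/(18b^2)\rceil$ variables. Since
$\ell\geq k^{1/3}/18$, we have $P\leq2^{\ell/20}$, and
Lemma~\ref{lem-parties} gives the bound. $\hfill\Box$

\begin{corollary}\label{cor-all}
For large $k$, every refutation of a linear $k$-CNF in any of the three
systems has size greater than $k^{k/3}$.
\end{corollary}

\textbf{Proof.} Otherwise the refutation uses at most $k^{k/3}$ clauses.
Apply Theorem~\ref{thm-algebraic} or~\ref{thm-cp} to these clauses, with
$b=k^{1/3}$. $\hfill\Box$

\section{Certifying Bounds on Partial Satisfaction}

In this section $k\geq3$ is fixed, and formulas may be arbitrarily
large. A {\em $\delta$-certificate of degree $2d$} for a nonempty
$k$-CNF $F$ is an identity
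$$
\frac1{|F|}\sum_{C\in F}v_C-(1-\delta)2^{-k}\ \equiv\ \sum_iq_i^2\ ,
\qquad\deg q_i\leq d\ .
$$
It shows that every assignment violates at least a $(1-\delta)2^{-k}$
fraction of $F$.

\subsection{An Explicit Construction}

The formula below comes from the number-on-forehead model of
communication. Its analysis is that of~\cite{BNS}, applied to field
multiplication as in~\cite{BHK}.

Let $0<\delta<1$ and $r:=\lceil2^k(k+1+\log(1/\delta))\rceil$. Write the
elements of $\mathbb F:=\mathrm{GF}(2^r)$ as bit vectors in a fixed
basis. For $e\in\mathbb F^k$ and $1\leq i\leq k$, let $x_{i,e}$ be a
variable indexed by $i$ and by all coordinates of $e$ {\em except} the
$i$th. The formula $F_{k,\delta}$ has one clause for each $e$, on the
variables $x_{1,e},\dots,x_{k,e}$. In it, $x_{i,e}$ is negated exactly
if the $i$th bit of the product $e_1\cdots e_k$ is $1$. Any two
variables of a clause determine $e$, so $F_{k,\delta}$ is linear. It is
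also $k$-partite.

\begin{theorem}\label{thm-explicit}
$F_{k,\delta}$ has a $\delta$-certificate of degree $2^{k-1}$. In
particular, $F_{k,1/2}$ is an unsatisfiable linear $k$-CNF with
$2^{k(k+2)2^k}$ clauses.
\end{theorem}

\textbf{Proof.} Write $y_{i,e}:=1-2x_{i,e}$, and put
$\eta:=\delta2^{-k}$. Expand the average of the $v_C$
by~(\ref{eq-fourier}). We see that it suffices to write $\eta-p_0$ as a
sum of squares for each nonempty $I\subseteq\{1,\dots,k\}$, where
$$
p_0:=\E_e\Bigl[\psi(e)\prod_{i\in I}y_{i,e}\Bigr],\qquad
\psi(e):=-(-1)^{L(e_1\cdots e_k)},
$$
and $L$ is the sum modulo $2$ of the bits in $I$.

For $1\leq j\leq k$, choose independent uniform elements $e_i^0,e_i^1$
for $i\leq j$ and $e_i$ for $i>j$. For $\omega\in\{0,1\}^j$, put
$e^\omega:=(e_1^{\omega_1},\dots,e_j^{\omega_j},e_{j+1},\dots,e_k)$.
Define
$$
p_j:=\E\prod_{\omega\in\{0,1\}^j}
\Bigl(\psi(e^\omega)\prod_{i\in I,\ i>j}y_{i,e^\omega}\Bigr)\ .
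$$
In $p_{j-1}$, let $g$ be the product of the factors $y_{j,e^\omega}$,
with $g=1$ if $j\notin I$. It does not depend on $e_j$. Let $h$ be the
average over $e_j$ of the product of the other factors. Then
$p_{j-1}=\E[gh]$, $p_j=\E[h^2]$ and $g^2\equiv1$. With
$\eta_j:=\eta^{2^j}$, this gives
$$
2\eta_{j-1}(\eta_{j-1}-p_{j-1})\ \equiv\
(\eta_j-p_j)+\E\bigl[(\eta_{j-1}g-h)^2\bigr]\ .
$$
The last polynomial $p_k$ is the constant
$\E(-1)^{L(\prod_i(e_i^0+e_i^1))}\leq k2^{-r}\leq\eta_k$. Combining the
$k$ identities, we obtain $\eta-p_0$ as a sum of squares.

We have $\deg h\leq(k-j)2^{j-1}\leq2^{k-2}$, and $\deg g\leq2^{k-2}$ for
$j<k$. For $j=k$ the polynomial $h$ is constant. In that case, write
$g=g'g''$ with two products of degree at most $2^{k-2}$, and use
$(\eta_{k-1}g-h)^2\equiv(\eta_{k-1}g'-hg'')^2$. $\hfill\Box$

\subsection{A Lower Bound on the Degree}

\begin{theorem}\label{thm-degree}
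For every $k\geq3$ there is a $\delta_k>0$ such that, for
$\delta<\delta_k$, no linear $k$-CNF has a $\delta$-certificate of
degree $2^{k-2}$.
\end{theorem}

Fix a linear $k$-CNF $F$ and put $N:=2^{k-3}$. {\em Bounded} will mean
bounded in terms of $k$ alone, and $K$ denotes various bounded
constants.

Restrictions no longer help, because in a large formula some dense
configurations survive. Instead we define a functional that ignores all
sets of clauses except those that can be assembled the way
Cauchy--Schwarz assembles them. The proof of positivity borrows the
division into left, middle and right parts from~\cite{BHKKMP}, and
rooted configurations from flag algebras~\cite{Raz}.

Call $H\subseteq F$ {\em splittable} if every subset of $H$ with at
least two clauses can be divided into two nonempty parts such that no
clause has more than one variable in the other part. Subsets of
splittable sets are splittable. If $H$ itself has such a division into
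two splittable parts, then $H$ is splittable, since every subset that
meets both parts inherits the division. Call $H$ {\em admissible} if it
is splittable and $|H|\leq N$.

For a set $X$ of variables, obtain $\cl_H(X)\subseteq H$ by repeatedly
adding a clause of $H$ that has at least two variables in $X$ or in the
clauses added before. We say that $X$ {\em generates} $H$ if
$\cl_H(X)=H$. By linearity, a set of bounded size generates only
boundedly many admissible sets.

\begin{lemma}\label{lem-split}
Let $H$ be admissible.
\begin{enumerate}
\item If $H\ne\emptyset$, it has at least $|H|(k-\log|H|)\geq3|H|$
private variables.
\item If $\partial H\subseteq T\cup T'$, then
$\cl_H(T)\cup\cl_H(T')=H$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} If a division has parts of sizes $h_1\leq h_2$, the
parts share at most $h_1$ variables. Concavity of the binary entropy
gives $h_1\log h_1+h_2\log h_2+2h_1\leq(h_1+h_2)\log(h_1+h_2)$. By
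induction, $2\,\mathrm{ex}(H)\leq|H|\log|H|$, and part~1 follows
from~(\ref{eq-private}).

For part~2, let $B$ consist of the clauses in neither closure. Each has
at most two variables in $T\cup T'\cup V(H\setminus B)$. This set
contains all private variables of $B$, so $B=\emptyset$ by part~1.
$\hfill\Box$\\

\subsubsection*{The functional.}
Let $n:=4kN$. Let $\mathcal G$ be a uniformly random $k$-uniform
hypergraph on $\{1,\dots,n\}$, and let $\varphi$ be an independent,
uniformly random map from $V(F)$ to $\{1,\dots,n\}$. Denote by $t(H)$
the probability that $\varphi(V(C))$ is an edge of $\mathcal G$ for all
$C\in H$. For $0<\epsilon<1$, define a linear functional by
$$
\pE[y^U]:=\sum_{H\text{ admissible},\ \partial H=U}
\epsilon^{|H|}\,t(H)\,s_H\ .
$$
Fix $q=\sum_Tq_Ty^T$ with $q_T=0$ for $|T|>N$. Our goal is to show
$\pE[q^2]\geq0$ when $\epsilon$ is small in terms of $k$. Write
$c_M(J):=s_J\,q_{M\sd\partial J}$. For admissible $J$, this vanishes
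unless $|M|\leq2kN$, and we consider only such $M$.

Two admissible sets $J,J'$ have the same {\em type over $X$} if some
bijection $X\cup V(J)\to X\cup V(J')$ fixes $X$ pointwise and maps the
variable sets of the clauses of $J$ onto those of $J'$. Signs are
ignored. We regard a type $\tau$ as the class of its members, and write
$|\tau|$ for their common number of clauses.

A {\em triple} $(M,X,\tau)$ consists of sets $M\subseteq X$ and a type
$\tau$ over $X$ in which each clause has at most one variable in $M$.
Put
$$
a(M,X,\tau):=\sum_{J\in\tau}c_M(J)\ ,\qquad
X_\tau:=M\cup(X\cap V(J))\quad(J\in\tau)\ .
$$
The triple is
\begin{itemize}
\item {\em anchored} if $X\subseteq X_\tau\cup V(J_0)$ for some
admissible $J_0$ generated by $X_\tau$;
\item a {\em flag} if $X=X_\tau$;
\item a {\em free flag} if $X=X_\tau$ and each clause has at most one
variable in $X$.
\end{itemize}
Flags are anchored, and in an anchored triple $|X|$ is bounded. Define
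$$
Q:=\sum_{(M,X,\tau)\text{ free flag}}
\epsilon^{2|\tau|}a(M,X,\tau)^2\ .
$$
We will repeatedly use that for sets $Y\subseteq W$,
\begin{equation}\label{eq-ie}
[W=Y]=\sum_{Y\subseteq Z\subseteq W}(-1)^{|Z\setminus Y|}\ .
\end{equation}

\begin{lemma}\label{lem-sums}
Let $0\leq j\leq N$. The sum of $a(M,X,\tau)^2$ over the non-free flags
with $|\tau|=j$ is at most $K\epsilon^{2-2j}Q$. The sum over the
anchored triples with $|\tau|=j$ is at most $K\epsilon^{-2j}Q$.
\end{lemma}

\textbf{Proof.} We use induction on $j$. For $j=0$, all flags are free.

Let $(M,Z,\tau)$ be a non-free flag. For $J\in\tau$, the set
$J_0:=\cl_J(Z)$ is nonempty, and there are boundedly many possibilities
for it. Fix one, and put
$$
J_1:=J\setminus J_0,\qquad X:=Z\cup V(J_0),\qquad
M':=M\sd\partial J_0\ .
$$
Then $c_M(J)=s_{J_0}c_{M'}(J_1)$. Whether a set $J_1$ arises in this way
depends only on its type $\tau'$ over $X$, and each of its clauses has
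at most one variable in $X$. Since $\cl_{J_0}(M)=\emptyset$,
Lemma~\ref{lem-split} shows that $M'$ generates $J_0$. Moreover
$X\subseteq M'\cup V(J_0)\cup V(J_1)$, so $(M',X,\tau')$ is anchored.

Thus $a(M,Z,\tau)$ is a signed sum of boundedly many values of anchored
triples with fewer than $j$ clauses. Each such triple is used by
boundedly many flags, because $Z\subseteq X$. The first claim follows by
Cauchy--Schwarz and induction.

Now let $(M,X,\tau)$ be anchored, and put $Y:=X_\tau$. A set $J$ lies in
$\tau$ exactly if it has the right type over $Y$ and
$M\cup(X\cap V(J))=Y$. By~(\ref{eq-ie}), $a(M,X,\tau)$ is a signed sum
of boundedly many values of flags $(M,Z,\tau')$ with
$Y\subseteq Z\subseteq X$ and $|\tau'|=j$. Each flag is used boundedly
often, because $X\subseteq Z\cup V(J_0)$ for an admissible $J_0$
generated by $Z$. The second claim now follows from the first and the
definition of $Q$. $\hfill\Box$\\

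The factor $t(H)$ is there to keep different types apart. For a flag
$(M,Z,\tau)$ and $J\in\tau$, let $f_\tau$ be the conditional probability
of the event that defines $t(J)$, given $\mathcal G$ and $\varphi|_Z$.
Let $\E_z$ denote averaging over $\varphi(z)$, and let $\Pi$ be the
orthogonal projection $\prod_{z\in Z\setminus M}(1-\E_z)$. The next
lemma is a variant of the linear independence of homomorphism
counts~\cite{Lov}.

\begin{lemma}\label{lem-independent}
For fixed $M\subseteq Z$, the functions $\Pi f_\tau$ of the flags
$(M,Z,\tau)$ are linearly independent.
\end{lemma}

\textbf{Proof.} Suppose $g=\sum_\tau\mu_\tau f_\tau$ satisfies
$\Pi g=0$. Then $g=(1-\Pi)g$ is a sum of functions, each of which
ignores $\varphi(z)$ for some $z\in Z\setminus M$. Let $D_z$ be the
operator that sets $\varphi(z):=n$. It follows that
$\prod_{z\in Z\setminus M}(1-D_z)g=0$. If vertex $n$ is isolated in
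$\mathcal G$, then $D_zg=0$, since in a flag every $z\in Z\setminus M$
lies in a clause. So $g$ vanishes for all such $\mathcal G$.

Fix an injective $\varphi|_Z$ that avoids $n$. Then $g$ is a multilinear
polynomial in the indicators of the possible edges on
$\{1,\dots,n-1\}$, and all its coefficients are zero. Suppose some
$\mu_\tau$ is nonzero, and take such a $\tau$ with the most variables
outside $Z$. As $|Z\cup V(J)|\leq3kN<n$ for $J\in\tau$, we can extend
$\varphi|_Z$ to an embedding of $J$ that avoids $n$. Consider the
monomial formed by the edges of its image. If a type $\tau'$ with
$\mu_{\tau'}\ne0$ contributes to this monomial, its variables outside
$Z$ must cover all image vertices outside $\varphi(Z)$. By maximality
they do so bijectively, so $\tau'=\tau$. The coefficient is therefore a
positive multiple of $\mu_\tau$, a contradiction. $\hfill\Box$\\

\textbf{Proof of Theorem~\ref{thm-degree}.} We have
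$$
\pE[q^2]=\sum_{T,T'}\ \sum_{H\text{ admissible},\ \partial H=T\sd T'}
q_Tq_{T'}\,\epsilon^{|H|}t(H)s_H\ .
$$
In each term, Lemma~\ref{lem-split} partitions $H$ into
$$
H_0:=\cl_H(T)\cap\cl_H(T'),\quad H_1:=H\setminus\cl_H(T'),\quad
H_2:=H\setminus\cl_H(T)\ .
$$
Put $M_1:=T\sd\partial H_1$ and $M_2:=T'\sd\partial H_2$. Then
$M_1\sd M_2=\partial H_0$, and the term equals
$\epsilon^{|H|}t(H)s_{H_0}c_{M_1}(H_1)c_{M_2}(H_2)$. By the definition
of the closures, each clause of $H_1\cup H_2$ has at most one variable
in
$$
Y:=M_1\cup M_2\cup V(H_0)\cup(V(H_1)\cap V(H_2))\ .
$$

\smallskip
{\em Terms with $H_0=\emptyset$.} Here $M_1=M_2=:M$. Conversely, take
any $M$ and any admissible $H_1,H_2$ whose clauses each have at most one
variable in $Y=M\cup(V(H_1)\cap V(H_2))$. Suppose
$c_M(H_1)c_M(H_2)\ne0$. By Lemma~\ref{lem-split},
$N\geq|M\sd\partial H_i|\geq2|H_i|$ for $i=1,2$, so $H:=H_1\cup H_2$ is
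admissible. We have $\cl_H(M\sd\partial H_i)\subseteq H_i$, with
equality by the same lemma. Hence $(M,H_1,H_2)$ arises from exactly one
term.

Given $\mathcal G$ and $\varphi|_Y$, the events that define $t(H_1)$ and
$t(H_2)$ are independent. Sum first over $M$ and $Y$, and expand the
condition $M\cup(V(H_1)\cap V(H_2))=Y$ by~(\ref{eq-ie}). The terms with
$H_0=\emptyset$ then add up to
$$
\sum_{M\subseteq Z}\ \sum_{\tau,\tau'}
\epsilon^{|\tau|+|\tau'|}\,\kappa(\tau,\tau')\,
a(M,Z,\tau)\,a(M,Z,\tau')\ ,
$$
where $(M,Z,\tau)$ and $(M,Z,\tau')$ are flags and
$$
\kappa(\tau,\tau'):=\sum_Y(-1)^{|Z\setminus Y|}\,
\E\bigl[(\E_{Z\setminus Y}f_\tau)(\E_{Z\setminus Y}f_{\tau'})\bigr]\ .
$$
The last sum is over those $Y$ with $M\subseteq Y\subseteq Z$ that
contain at most one variable of each clause of $\tau$ and $\tau'$.

If both flags are free, all $Y$ occur, and
$\kappa(\tau,\tau')=\E[\Pi f_\tau\,\Pi f_{\tau'}]$. By
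Lemma~\ref{lem-independent}, this Gram matrix is positive definite. For
given $k$, only finitely many such matrices are possible. So the pairs
of free flags contribute at least $c_kQ$, where $c_k>0$ depends only on
$k$. For the other pairs, $\kappa$ is bounded. By Cauchy--Schwarz and
Lemma~\ref{lem-sums}, they contribute at most $K\epsilon Q$ in absolute
value.

\smallskip
{\em Terms with $H_0\ne\emptyset$.} Fix $H_0,M_1,M_2$. Whether a pair
$H_1,H_2$ occurs, and the value of $t(H)$, depend only on $Y$ and on the
types of $H_1$ and $H_2$ over $Y$. Expand the equation that defines $Y$
by~(\ref{eq-ie}), as before. These terms become a linear combination of
products
$$
a(M_1,X,\tau_1)\,a(M_2,X,\tau_2)\ ,
$$
with coefficients at most $K\epsilon^{1+|\tau_1|+|\tau_2|}$ in absolute
value. Here $X$ contains $M_1\cup M_2\cup V(H_0)$, and each of its other
variables occurs in both types.

Both triples are anchored, with $H_0$ in the role of $J_0$. Indeed,
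$X\subseteq X_{\tau_1}\cup V(H_0)$. Further, $T$ generates
$H_0\cup H_1$ and $T\subseteq M_1\cup V(H_1)$. So $H_0$ is generated by
$M_1\cup(V(H_1)\cap V(H_0))$. This set depends only on the type of $H_1$
over $Y$, and it is contained in $X_{\tau_1}$. The same holds for the
second triple.

Since $M_1$, $M_2$ and $V(H_0)$ lie in $X$, each anchored triple appears
in boundedly many products. By Cauchy--Schwarz and
Lemma~\ref{lem-sums}, these terms also contribute at most $K\epsilon Q$
in absolute value.

\smallskip
Altogether $\pE[q^2]\geq(c_k-K\epsilon)Q$. Choose $\epsilon$, depending
only on $k$, so that this is nonnegative for every $q$ of degree at most
$N$. By Lemma~\ref{lem-split}, an admissible $H$ with $|H|\geq2$ has
$|\partial H|>k$. So $\pE[1]=1$, and~(\ref{eq-fourier}) gives
$$
\pE[v_C]=(1-\delta_k)2^{-k}\quad\text{for all }C\in F\ ,\qquad
\text{where }\delta_k:=\epsilon\,t(\{C\})>0\ .
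$$
The number $\delta_k$ depends only on $k$. Applying $\pE$ to a
$\delta$-certificate of degree $2N$ yields $\delta\geq\delta_k$.
$\hfill\Box$\\

The proof works for every choice of signs on every linear set system,
including the one that underlies $F_{k,\delta}$. So the degree of the
argument of~\cite{BNS} is within a factor of two of the best possible
for sum-of-squares, whichever function replaces field multiplication.

\section{Conclusion}

Every unsatisfiable linear $k$-CNF of singly exponential size is doubly
exponentially hard for sum-of-squares, polynomial calculus and cutting
planes. We have not settled whether such formulas can be constructed
explicitly. Our results show that the correctness of any construction
would have to rest on reasoning that none of the three systems carries
out efficiently.

We also leave open whether the doubly exponential bounds hold without a
restriction on the number of clauses. We proved this only for cutting
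planes and $k$-partite formulas. For arbitrary formulas we have the
weaker Corollary~\ref{cor-all}. Theorem~\ref{thm-degree} does apply to
formulas of every size, but its constant $\delta_k$ is tiny. It would be
interesting to know whether it remains true for all $\delta<1$, with
degree $2^{\Omega(k)}$.

\end{document}
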